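# Viscosity iteration for a split generalized equilibrium problem and a nonexpansive semigroup without a common solution

Claude

*Autonomous unpublished manuscript*

## Abstract

**Purpose:** The iterative method of Kazmi and Rizvi approximates a common solution of a split generalized equilibrium problem and a fixed point problem for a nonexpansive semigroup. We ask what it computes when no common solution exists. The resolvent parameter is kept constant.

**Methods:** We compare the iterates with the fixed point set $Z$ of $RU$, where $U$ is the split resolvent step and $R$ is the ergodic retraction of the semigroup. We assume that $Z$ is nonempty. The tools are a quadratic error estimate for ergodic means and a family of piecewise rigid flows in the plane.

**Results:** For semigroups whose orbits converge at a given polynomial rate, uniformly on bounded sets, we find a necessary and sufficient condition on the parameters for strong convergence to the viscosity point of $Z$ in all problems. We do the same for a second class, defined by a rate for the means, which contains the linear contraction semigroups of Euclidean spaces. When the means converge strongly and a deviation integral exists, we identify the biased limit that appears if the averaging times are inversely proportional to the viscosity weights. Finally, even in the plane, no method whose iterates depend continuously on the semigroup converges to a point of $Z$ for every semigroup.

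**Conclusions:** In the consistent case the averaging times may grow arbitrarily slowly. In the inconsistent case their growth can decide the limit, and no choice of them works for all semigroups.

**Keywords:** Split generalized equilibrium problem, Inconsistent problem, Nonexpansive semigroup, Ergodic retraction

**MSC:** 47J25, 47H20, 47H25, 65K15

## Introduction

In what follows, $C$ and $Q$ are nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$. The operator $A:H_1\to H_2$ is nonzero, bounded and linear, and $L=\|A\|^2$. We fix a contraction $f:H_1\to H_1$ with constant $\kappa$, a bounded self-adjoint operator $B$ on $H_1$ with $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$, and $\gamma>0$ such that $\mu:=\bar\gamma-\gamma\kappa>0$.

A *nonexpansive semigroup* on $C$ is a family $S=\{T(t):t\ge0\}$ of nonexpansive self-mappings of $C$ with $T(0)=I$, $T(t+s)=T(t)T(s)$ and continuous orbits. We assume that its common fixed point set $\mathrm{Fix}(S)$ is nonempty, and we write
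$$\sigma_sx=\frac1s\int_0^sT(t)x\,dt .$$

In 1997, Shimizu and Takahashi [1] approximated a point of $\mathrm{Fix}(S)$ by
$$x_{n+1}=\alpha_nu+(1-\alpha_n)\sigma_{s_n}x_n,\qquad s_n\to\infty .$$
Plubtieng and Punpaeng [2] studied a relaxed viscosity version. Cianciaruso et al. [3] combined the means with an equilibrium resolvent and with the viscosity method of Marino and Xu [4].

Following Moudafi [5], Kazmi and Rizvi [6] considered the *split generalized equilibrium problem* (SGEP). Given $F_1,h_1:C\times C\to\mathbb R$ and $F_2,h_2:Q\times Q\to\mathbb R$, it asks for $p\in C$ with $Ap\in Q$ and
$$(F_1+h_1)(p,x)\ge0\quad\forall x\in C,\qquad (F_2+h_2)(Ap,y)\ge0\quad\forall y\in Q .$$
Its solution set is denoted by $\Gamma$. Let $J_1$ and $J_2$ be the resolvents of the two problems with parameter $r>0$ (see Lemma 1), and put
$$U=J_1\bigl(I+\delta A^*(J_2-I)A\bigr):H_1\to C .$$
The method of [6], with constant resolvent parameter, is
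$$m_n=\sigma_{s_n}Ux_n,\qquad x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+\bigl((1-\beta_n)I-\alpha_nB\bigr)m_n. \tag{1}$$
Their theorem gives strong convergence when $\mathrm{Fix}(S)\cap\Gamma\ne\emptyset$, and it lets $s_n$ tend to infinity as slowly as one wishes. Later variants, such as [7], also concern common solutions.

The two problems use unrelated data, so a common solution may well fail to exist. *What does (1) converge to in that case?*

For alternating projections and for the CQ algorithm, the answer to the analogous question is a least squares solution [8, 9]. Here there are two new features. First, the means $\sigma_s$ tend to a retraction $R$ onto $\mathrm{Fix}(S)$ which need not be the metric projection. The natural target is therefore
$$Z=\mathrm{Fix}(RU).$$
Second, the mappings $\sigma_{s_n}U$ need not fix the points of $Z$, and their errors compete with the viscosity term.

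Theorem 1 shows that the iterates approach $Z$ when $C$ is compact. Theorem 2 gives exact conditions, within two scales of semigroups with convergence rates, under which they converge to the point of $Z$ selected by the viscosity term. Theorem 3 identifies the limit for shorter averaging times, assuming that a deviation integral exists. Theorem 4 shows that, without some restriction on the semigroup, no continuous method always converges to a point of $Z$.

The usual treatment of inexact iterations, by the lemma of Xu [10], requires $\|\sigma_{s_n}Uz-z\|$ to be $o(\alpha_n)$ or summable, where $z$ is the selected point. Theorem 2 shows when this error can be replaced by its square and when it cannot.

Several ideas have precedents. For linear consensus matrices, a growing number of averaging rounds is used to remove a similar bias by Berahas et al. [11]. Selection by a vanishing perturbation goes back to work such as Cabot's [12]. Sulaver [13] recently found sharp thresholds for vanishing resolvent parameters, and a critical limit in a linear model, under the assumption of a common solution. The subsequence argument in Lemma 6 is in the spirit of Maingé [14]. The diagonal argument in Theorem 4 is of the type used for the solvability complexity index [15]. I know of no earlier study of (1) in the inconsistent case.

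We now collect the hypotheses and the preliminary facts.

**Assumption 1.** Each $G=F_i+h_i$ vanishes on the diagonal and satisfies $G(x,y)+G(y,x)\le0$. It is upper hemicontinuous in $x$, and convex and lower semicontinuous in $y$. Further, $r>0$, $0<\delta<2/L$, and the positive sequences in (1) satisfy

(i) $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n+\beta_n\le1$;

(ii) $0<\liminf\beta_n\le\limsup\beta_n<1$;

(iii) $s_n\to\infty$.

This assumption is in force throughout.

**Lemma 1.** [16] *For each $x\in H_1$ there is a unique $J_1x\in C$ such that*
$$(F_1+h_1)(J_1x,y)+\tfrac1r\langle y-J_1x,J_1x-x\rangle\ge0\quad\forall y\in C.$$
*The mapping $J_1$ is firmly nonexpansive, and its fixed points are the solutions of the first equilibrium problem. The same holds for $J_2:H_2\to Q$.*

**Lemma 2.** [17] *For each $v\in C$, the means $\sigma_sv$ converge weakly to a point $Rv\in\mathrm{Fix}(S)$ as $s\to\infty$.*

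It follows at once that $R$ is a nonexpansive retraction onto $\mathrm{Fix}(S)$ and that $RT(t)=R$ for all $t\ge0$.

**Lemma 3.** *The mapping $U$ is nonexpansive, and $Z$ is a closed convex subset of $\mathrm{Fix}(S)$. If $\mathrm{Fix}(S)\cap\Gamma\neq\emptyset$, then $Z=\mathrm{Fix}(S)\cap\Gamma$.*

*Proof.* Put $V=I+\delta A^*(J_2-I)A$. Since $I-J_2$ is firmly nonexpansive,
$$\|Vx-Vy\|^2\le\|x-y\|^2-\delta(2-\delta L)\|(I-J_2)Ax-(I-J_2)Ay\|^2 .$$
This gives the first assertion. Let $q\in\mathrm{Fix}(S)\cap\Gamma$. Clearly $q\in Z$. For $p\in Z$,
$$\|p-q\|^2\le\|Up-q\|^2\le\|p-q\|^2-\delta(2-\delta L)\|(I-J_2)Ap\|^2-\|Up-Vp\|^2 .$$
Hence $J_2Ap=Ap$ and $J_1p=p$, so $p\in\Gamma$. ∎

When $Z\ne\emptyset$, the *viscosity point* is the unique $z\in Z$ with
$$\langle(B-\gamma f)z,p-z\rangle\ge0\quad\forall p\in Z .$$
It exists because $B-\gamma f$ is Lipschitz and $\mu$-strongly monotone. By Lemma 3, in the consistent case it is the limit found in [6].

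**Notation.** For a nonnegative sequence $\{\varepsilon_n\}$ we write $\varepsilon_n\prec\alpha_n$ if
$$\limsup_{n\to\infty}\ \sup_{m\ge n}\ \sum_{k=n}^m(\varepsilon_k-\theta\alpha_k)\le0\qquad\text{for every }\theta>0 .$$
This holds if $\varepsilon_n=o(\alpha_n)$ or $\sum\varepsilon_n<\infty$, and fails if $\liminf\varepsilon_n/\alpha_n>0$. It implies $\varepsilon_n\to0$, and it passes to any nonnegative sequence that is $O(\varepsilon_n)$. The letters $K$ and $c$ denote positive constants that may change from line to line.

**Lemma 4.** *Let $\varepsilon_n\ge0$.*

(i) *Suppose that $q_n\ge0$, $\limsup g_n\le0$, $\varepsilon_n\prec\alpha_n$, and $q_{n+1}\le(1-\mu\alpha_n)q_n+\alpha_ng_n+\varepsilon_n$ for large $n$. Then $q_n\to0$.*

(ii) *Suppose that $q_n\to0$ and $q_{n+1}\ge(1-\alpha_n)q_n+\varepsilon_n$ for large $n$. Then $\varepsilon_n\prec\alpha_n$.*

*Proof.* (i) Fix $\vartheta>0$ and let $n$ be large. If $q_n\ge\vartheta$, then $q_{n+1}-q_n\le\varepsilon_n-\mu\vartheta\alpha_n/2$. The series with these terms diverges to $-\infty$, so $q_n<\vartheta$ infinitely often. If $q_n<\vartheta$, then $q_{n+1}\le\vartheta+o(1)$. During any subsequent run of indices with $q_k\ge\vartheta$, the increments add up to at most $o(1)$. Thus $\limsup q_n\le\vartheta$.

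(ii) For large $n$ and all $m\ge n$,
$$\sum_{k=n}^m(\varepsilon_k-\theta\alpha_k)\le q_{m+1}-q_n+\sum_{k=n}^m\alpha_k(q_k-\theta)\le q_{m+1}-q_n .\qquad∎$$

## Methods

We first show that $Z$ is the right set to consider.

**Theorem 1.** *If $C$ is compact, then $Z\ne\emptyset$, the sequence (1) is relatively compact, and $\mathrm{dist}(x_n,Z)\to0$.*

*Proof.* Put $W=RU$. It maps $C$ into itself, so it has a fixed point $p$. The nonexpansive mappings $\sigma_s$ converge to $R$ uniformly on the compact set $C$. Since $m_n\in C$, we have $\|x_{n+1}\|\le(\beta_n+\alpha_n\gamma\kappa)\|x_n\|+K$, so $\{x_n\}$ is bounded. Therefore
$$x_{n+1}=\beta_nx_n+(1-\beta_n)Wx_n+o(1).$$
With $\rho_n=\|x_n-Wx_n\|$, this gives
$$\rho_{n+1}\le\rho_n+o(1),\qquad\|x_{n+1}-p\|^2\le\|x_n-p\|^2-c\rho_n^2+o(1).$$
Suppose that $\rho_n\ge2\epsilon>0$ infinitely often, and fix $k$. For large $n$ of this kind, the first inequality gives $\rho_{n-1},\dots,\rho_{n-k}\ge\epsilon$. The second then gives $\|x_n-p\|^2\le\sup_j\|x_j-p\|^2-kc\epsilon^2+o(1)$, which is impossible for large $k$. Hence $\rho_n\to0$. Since $Wx_n\in C$, the conclusions follow. ∎

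We call $S$ *flat* if
$$\langle T(t)v-v,w-w'\rangle=0\qquad\text{for all }t\ge0,\ v\in C,\ w,w'\in\mathrm{Fix}(S).$$
This holds if $\mathrm{Fix}(S)$ is an affine subspace, because then $\|T(t)v-w\|\le\|v-w\|$ for $w$ running along whole lines. It also holds if $S$ is the restriction of a linear contraction semigroup, because a contraction and its adjoint have the same fixed vectors.

We use two scales of semigroups. In both, the constant $K$ may depend on a bounded subset of $C$ over which $v$ ranges.

- For $\nu>0$, the class $\mathcal O_\nu$ consists of the semigroups with $\|T(t)v-Rv\|\le K(1+t)^{-\nu}$ for $t\ge0$.
- For $0<\nu\le1$, the class $\mathcal F_\nu$ consists of the flat semigroups with $\|\sigma_sv-Rv\|\le Ks^{-\nu}$ for $s\ge1$.

Every linear contraction semigroup on a Euclidean space belongs to $\mathcal F_1$. For $s>0$, put
$$\chi_\nu(s)=\begin{cases}s^{-2\nu},&0<\nu<1/2,\\ s^{-1}\log(1+s),&\nu=1/2,\\ s^{-1},&\nu>1/2.\end{cases}$$

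**Theorem 2.** *Fix sequences $\{\alpha_n\}$, $\{\beta_n\}$ and $\{s_n\}$ as in Assumption 1.*

(a) *Let $\nu>0$. The sequence (1) converges strongly to the viscosity point for all data with $S\in\mathcal O_\nu$ and $Z\neq\emptyset$ if and only if*
$$\chi_\nu(s_n)\prec\alpha_n .$$

(b) *Let $0<\nu\le1$. The sequence (1) converges strongly to the viscosity point for all data with $S\in\mathcal F_\nu$ and $Z\ne\emptyset$ if and only if*
$$s_n^{-2\nu}\prec\alpha_n .$$

*When a condition fails, there is a counterexample with $H_1=H_2=\mathbb R^2$, $C=Q$ compact, $A=B=I$, $\gamma=1$ and $f$ constant.*

The proof needs three lemmas. The first shows that the averaging error enters as a product of two small quantities.

**Lemma 5.** *For all $v,y\in C$ and $s>0$,*
$$\|\sigma_sv-Ry\|^2\le\|v-y\|^2+\frac2s\int_0^s\|T(t)v-Rv\|\,\|T(t)y-Ry\|\,dt. \tag{2}$$
*If $S$ is flat, then*
$$\|\sigma_sv-Ry\|^2\le\|v-y\|^2+2\|\sigma_sv-Rv\|\,\|\sigma_sy-Ry\|. \tag{3}$$

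*Proof.* For all $v',y'\in H_1$,
$$\|v'-Ry\|^2=\|v'-y'\|^2+2\langle v'-Rv,y'-Ry\rangle+\bigl(\|Rv-Ry\|^2-\|Rv-y'\|^2\bigr).$$
Take $v'=T(t)v$ and $y'=T(t)y$. The last bracket is nonpositive, because $R$ is nonexpansive, fixes $Rv$ and maps $y'$ to $Ry$. Averaging over $t$ and using the convexity of $\|\cdot\|^2$ gives (2).

For (3), take $v'=\sigma_sv$ and $y'=\sigma_sy$. By flatness, $y'-y$ and $Ry-y$ are orthogonal to $Rv-Ry$. Hence the bracket equals $-\|y'-Ry\|^2$. ∎

**Lemma 6.** *Suppose that $\sigma_sv\to Rv$ strongly for every $v\in C$ and that the sequence (1) is bounded. Let $z\in Z$ and $d\in H_1$ satisfy*
$$\langle(B-\gamma f)z-d,p-z\rangle\ge0\quad\forall p\in Z .$$
*Suppose that, for some $d_n\to d$ and $\varepsilon_n\prec\alpha_n$,*
$$(1-\beta_n)\bigl(\|m_n-z\|^2-\|x_n-z\|^2\bigr)\le2\alpha_n\langle d_n,m_n-z\rangle+\varepsilon_n. \tag{4}$$
*Then $x_n\to z$.*

*Proof.* The sequence $\{m_n\}$ is bounded. Put $q_n=\|x_n-z\|^2$, $\rho_n=\|x_n-m_n\|$ and $y_n=\beta_nx_n+(1-\beta_n)m_n$. Then $x_{n+1}=y_n+\alpha_n(\gamma f(x_n)-Bm_n)$, so
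$$q_{n+1}\le\|y_n-z\|^2+2\alpha_n\langle(\gamma f-B)x_n,x_n-z\rangle+K\alpha_n(\rho_n+\alpha_n). \tag{5}$$
Moreover,
$$\|y_n-z\|^2=q_n+(1-\beta_n)(\|m_n-z\|^2-q_n)-\beta_n(1-\beta_n)\rho_n^2. \tag{6}$$
Using (4) and the strong monotonicity of $B-\gamma f$, we obtain
$$q_{n+1}\le(1-\mu\alpha_n)q_n+\alpha_ng_n+\varepsilon_n,$$
where
$$g_n=2\langle(\gamma f-B)z+d_n,x_n-z\rangle+K(\rho_n+\alpha_n)-\beta_n(1-\beta_n)\rho_n^2/\alpha_n .$$

Suppose that $g_n\ge c>0$ along a subsequence. Along it, $\rho_n^2=O(\alpha_n)$, and we may assume that $x_n\rightharpoonup w$. We have
$$\|x_n-RUw\|\le\rho_n+\|x_n-w\|+\|\sigma_{s_n}Uw-RUw\|=\|x_n-w\|+o(1).$$
Opial's property gives $RUw=w$, that is, $w\in Z$. Then $\limsup g_n\le2\langle(\gamma f-B)z+d,w-z\rangle\le0$ along the subsequence, a contradiction. Lemma 4(i) now applies. ∎

We next construct nonlinear semigroups which move a segment rigidly and shift it in its own direction. Write the points of $\mathbb R^2$ as $(a,b)$, and put
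$$C_0=\{(a,b):-1\le b\le0,\ |a|\le1-b\},\qquad E=[-1,1]\times\{0\}.$$
Thus $C_0$ is a trapezoid with top edge $E$.

**Lemma 7.** *Let $\tau_1,\tau_2,\dots$ be a finite or infinite sequence of nonzero numbers with $\sum\sqrt{|\tau_k|}<1/4$. Define $\theta_k\in(0,\pi/4)$ by $8(1-\cos\theta_k)=|\tau_k|$, and put*
$$\eta_k=-8\sum_{j\le k}\sin\theta_j,\qquad \eta=\inf_k\eta_k,\qquad \Sigma_k=\sum_{j\le k}\tau_j .$$
*Let $\omega_j>0$ satisfy $\omega_{j+1}\le\omega_j/7$, and put $t_k=\sum_{j\le k}\theta_j(\omega_{2j-1}^{-1}+\omega_{2j}^{-1})$, with $\eta_0=t_0=0$. Then there is a nonexpansive semigroup on $C_0$ with these properties.*

(i) *Its fixed point set is $C_0\cap\{b\le\eta\}$.*

(ii) *For $|a|\le1$ we have $T(t_k)(a,0)=(a+\Sigma_k,\eta_k)$. The first coordinate of $T(t)(a,0)$ is monotone on each interval $[t_{k-1},t_k]$.*

(iii) *Every orbit lies in $\{b\le\eta_k\}$ from time $t_k$ on. Its part in that set has speed at most $7\omega_{2k+1}$ and length at most $14\sum_{j>k}\theta_j$. It is stationary there if $\tau_k$ is the last term.*

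(iv) *The motion in $\{b>\eta_k\}$ depends only on $\tau_1,\dots,\tau_k$ and $\omega_1,\dots,\omega_{2k}$.*

*Proof.* Since $8\sin\theta_k\le4\sqrt{|\tau_k|}$, we have $\eta>-1$. We define the motion in the layer $\eta_k<b\le\eta_{k-1}$ when $\tau_k<0$. When $\tau_k>0$ we use the mirror image in the $b$-axis. Put
$$o=(-4,\eta_{k-1}),\qquad o'=o+8(\cos\theta_k,-\sin\theta_k).$$
The point $o'$ has height $\eta_k$ and first coordinate in $[3,4]$. The distance from $o$ or $o'$ to any point of $C_0$ lies between $1$ and $7$.

The line $oo'$ cuts the layer of $C_0$ into two pieces. Each piece contains its upper boundary line but not its lower one. In the upper piece, points rotate clockwise about $o$ with angular speed $\omega_{2k-1}$. In the lower piece, they rotate counterclockwise about $o'$ with angular speed $\omega_{2k}$. Points with $b\le\eta$ do not move. A path which crosses infinitely many pieces in finite time stops at its limit.

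All nonzero velocities make an angle less than $\pi/4$ with the downward vertical. Hence $C_0$ is invariant. The rule defines a semigroup with Lipschitz orbits.

Each piece of the $k$th layer is crossed by a rotation through the angle at most $\theta_k$, and exactly $\theta_k$ for a path that starts on its upper boundary. A point $(a,\eta_{k-1})$ is at distance $4+a$ from $o$. It reaches the line $oo'$ at distance $4-a$ from $o'$, and leaves the layer at
$$\bigl(a-8(1-\cos\theta_k),\ \eta_k\bigr).$$
Its first coordinate decreases during both rotations. This proves (i)–(iv).

It remains to prove nonexpansiveness. Let $X$ be the velocity field. It suffices to show that
$$\langle X(x)-X(x'),x-x'\rangle\le0\quad\forall x,x'\in C_0. \tag{7}$$
Put $\psi(\xi)=\langle X(x'+\xi(x-x')),x-x'\rangle$ for $0\le\xi\le1$. The pieces are convex, and in each of them $X$ is the velocity of a rigid motion. So $\psi$ is constant while the segment stays in one piece.

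If the endpoints lie in different pieces, we may assume that $x'$ lies in the higher one. The segment then crosses each intervening boundary line once, downwards. The centres of both adjacent rotations lie on that line. Hence the two one-sided velocities at the crossing point are nonnegative multiples of the downward normal. The upper speed is at least $\omega_j$, and the lower speed is at most $7\omega_{j+1}\le\omega_j$, or is zero. So $\psi$ does not increase at a crossing.

If infinitely many lines are crossed, then $\psi$ tends to $0$ as the segment approaches $b=\eta$, and equals $0$ afterwards. In all cases $\psi(1)\le\psi(0)$, which is (7). ∎

We pair these semigroups with the following SGEP:
$$C=Q=C_0,\quad A=I,\quad F_2=h_1=h_2=0,\quad F_1(x,y)=\tfrac2r\bigl(\mathrm{dist}(y,E)-\mathrm{dist}(x,E)\bigr). \tag{8}$$
Here $\Gamma=E$, which is disjoint from $\mathrm{Fix}(S)$. Every point of $C_0$ is within distance $2$ of $E$, so $U=P_E$ on $C_0$. Let $\tau=\sum_k\tau_k$. By Lemma 7, $R(a,0)=(a+\tau,\eta)$, and therefore
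$$Z=\begin{cases}\{(1+\tau,\eta)\},&\tau>0,\\ [-1,1]\times\{\eta\},&\tau=0,\\ \{(-1+\tau,\eta)\},&\tau<0.\end{cases} \tag{9}$$
Below we specify $\{\tau_k\}$ through its partial sums, always with $|\Sigma_k|\le16^{-k-1}$. This is admissible, since then $\sum\sqrt{|\tau_k|}\le\frac1{16}+\frac{\sqrt{17}}{48}<\frac14$.

*Proof of Theorem 2.* **Sufficiency.** In both classes the means converge strongly. Let $z$ be the viscosity point. Apply Lemma 5 with $v=Ux$ and $y=Uz$, so that $Ry=z$. We obtain
$$\|\sigma_{s_n}Ux-z\|^2\le\|x-z\|^2+\varepsilon_n\qquad\text{whenever }\|x-z\|\le1, \tag{10}$$
with $\varepsilon_n=K\chi_\nu(s_n)$ in case (a) and $\varepsilon_n=Ks_n^{-2\nu}$ in case (b). By hypothesis, $\varepsilon_n\prec\alpha_n$.

If $\|x-z\|>1$, apply (10) to the point of the segment $[z,x]$ at distance $1$ from $z$. Nonexpansiveness then gives
$$\|\sigma_{s_n}Ux-z\|\le\|x-z\|+\varepsilon_n/2\qquad\text{whenever }\|x-z\|>1. \tag{11}$$
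For large $n$ we have $\|(1-\beta_n)I-\alpha_nB\|\le1-\beta_n-\alpha_n\bar\gamma$. Hence
$$\|x_{n+1}-z\|\le(\beta_n+\alpha_n\gamma\kappa)\|x_n-z\|+(1-\beta_n-\alpha_n\bar\gamma)\|m_n-z\|+\alpha_n\|(\gamma f-B)z\|. \tag{12}$$
Put $\varrho=\max\{1,\|(\gamma f-B)z\|/\mu\}$ and $\zeta_n=\max\{\|x_n-z\|-\varrho,0\}$. By (10)–(12),
$$\zeta_{n+1}\le(1-\mu\alpha_n)\zeta_n+\varepsilon_n/2 .$$
Lemma 4(i) shows that $\{x_n\}$ is bounded. Now (10) and (11) give (4) with $d_n=0$ and with $K\varepsilon_n$ in place of $\varepsilon_n$. Lemma 6 yields $x_n\to z$.

**Necessity in (b), and in (a) for $\nu<1/2$.** Take $C=Q=[1,3]\times[0,2]$, $A=I$, $F_2=h_1=h_2=0$ and
$$F_1(x,y)=\frac{\varphi(y)-\varphi(x)}r,\qquad\varphi(a,b)=\frac{(b-1)^2}{2a}-b .$$
The function $\varphi$ is convex. On $C$, the mapping $U$ is the proximal mapping of $\varphi$ restricted to $C$. Put $T(t)(a,b)=(a,\phi_t(b))$, where
$$\phi_t(b)=b\,(1+tb^{1/\nu})^{-\nu}\quad(\nu<1),\qquad\phi_t(b)=e^{-t}b\quad(\nu=1).$$
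These are semigroups, and $0<\phi_t'\le1$. Hence $S$ is nonexpansive. It belongs to $\mathcal F_\nu$ and to $\mathcal O_\nu$, and $R(a,b)=(a,0)$. Since $U(a,0)=(a,1)$, there is no common solution and $Z=[1,3]\times\{0\}$.

Take $B=I$, $\gamma=1$, $f\equiv z=(2,0)$ and $x_0\in C$. Then $x_n=(a_n,b_n)\in C$ for all $n$. Suppose that $x_n\to z$.

For large $n$, the point $Ux_n=(a_n',b_n')$ is near $(2,1)$, in the interior of $C$. Thus $Ux_n+\nabla\varphi(Ux_n)=x_n$, which gives
$$b_n'=1+\frac{a_n'b_n}{a_n'+1}\ge1,\qquad a_n'=a_n+\frac{b_n^2}{2(a_n'+1)^2}\ge a_n+\frac{b_n^2}{32}.$$
The first relation yields
$$b_{n+1}\ge\frac{1-\alpha_n-\beta_n}{s_n}\int_0^{s_n}\phi_t(1)\,dt\ge cs_n^{-\nu}.$$
The second then yields
$$a_{n+1}-2\ge(1-\alpha_n)(a_n-2)+cs_{n-1}^{-2\nu}.$$
By Lemma 4(ii), $s_{n-1}^{-2\nu}\prec\alpha_n$. A shift of the index increases each sum in the definition of $\prec$ by at most $s_m^{-2\nu}$, which tends to $0$. Hence $s_n^{-2\nu}\prec\alpha_n$.

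**Necessity in (a) for $\nu\ge1/2$.** Use (8) and Lemma 7 with $\omega_j=8^{-j}$.

If $\nu>1/2$, take two layers, with $\Sigma_1=1/256$ and $\Sigma_2=0$. All orbits are stationary after time $t_2$, so $S\in\mathcal O_\nu$.

If $\nu=1/2$, take $\Sigma_k=16^{-k-1}$ for all $k\ge1$. Then $\theta_k\asymp4^{-k}$ and $t_k\asymp16^k$. By Lemma 7(iii), $\|T(t)v-Rv\|\le K4^{-k}$ for $t\ge t_k$. Hence $S\in\mathcal O_{1/2}$.

In both cases $\tau=0$. For $|a|\le1$, write the first coordinate of $T(t)(a,0)$ as $a+\ell(t,a)$. By Lemma 7(ii), $\ell\ge0$. In the first case, $\ell(t_1,a)=1/256$ and $\ell$ is Lipschitz in $t$, uniformly in $a$. In the second case, $\ell(t,a)\ge\Sigma_k\ge c/t$ for $t\in[t_{k-1},t_k]$ and $k\ge2$. Thus, in both cases,
$$\frac1s\int_0^s\ell(t,a)\,dt\ge c\chi_\nu(s)\qquad\text{for all large }s\text{ and all }|a|\le1 .$$

Take $B=I$, $\gamma=1$, $f\equiv z=(0,\eta)$ and $x_0\in C_0$. By (9), $z$ is the viscosity point. If $x_n=(a_n,b_n)\to z$, then $Ux_n=(a_n,0)$ for large $n$, and
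$$a_{n+1}\ge(1-\alpha_n)a_n+c\chi_\nu(s_n).$$
Lemma 4(ii) completes the proof. ∎

**Corollary 1.** *Let $\alpha_n\asymp n^{-\xi}$ with $0<\xi\le1$, and let $s_n\asymp n^\zeta$ with $\zeta>0$. Consider problems with $Z\neq\emptyset$.*

(i) *Convergence to the viscosity point holds for all restrictions of linear contraction semigroups of Euclidean spaces if and only if $\zeta>\xi/2$.*

(ii) *It holds for all nonexpansive semigroups whose orbits converge exponentially fast, uniformly on bounded sets, if and only if $\zeta>\xi$.*

*Proof.* For $e>0$, we have $n^{-e}\prec\alpha_n$ exactly when $e>\xi$. Apply Theorem 2 with $\nu=1$. The counterexample used for (b) is linear. In the one used for (a), all orbits are stationary after a common finite time. ∎

We now determine the limit at and below the scale $s_n\asymp1/\alpha_n$. Suppose that the *deviation*
$$Dp=\lim_{s\to\infty}\int_0^s\bigl(T(t)Up-p\bigr)\,dt \tag{13}$$
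exists in norm for every $p\in Z$. This is so, for example, if $S\in\mathcal O_\nu$ with $\nu>1$.

**Theorem 3.** *Suppose that $Z\ne\emptyset$, that $\sigma_sv\to Rv$ strongly for every $v\in C$, and that (13) exists on $Z$. Then $D$ is affine, and for $p,q\in Z$,*
$$\langle Dp-Dq,p-q\rangle=-\frac12\int_0^\infty\|T(t)Up-T(t)Uq-(p-q)\|^2\,dt. \tag{14}$$

(i) *If $(1-\beta_n)/(\alpha_ns_n)\to\lambda\in[0,\infty)$, then (1) converges strongly to the unique $z_\lambda\in Z$ with*
$$\langle(B-\gamma f-\lambda D)z_\lambda,p-z_\lambda\rangle\ge0\quad\forall p\in Z .$$

(ii) *Suppose that $\alpha_ns_n\to0$, that $C$ is compact, and that (14) is negative whenever $p\ne q$. Then (1) converges strongly to the unique $z_\infty\in Z$ with $\langle Dz_\infty,p-z_\infty\rangle\le0$ for all $p\in Z$. This limit does not depend on $f$, $B$ or $\gamma$.*

*Proof.* For $p,q\in Z$,
$$\|p-q\|=\|RT(t)Up-RT(t)Uq\|\le\|T(t)Up-T(t)Uq\|\le\|p-q\| .$$
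So $T(t)U$ is an isometry on the convex set $Z$, and is therefore affine there. Hence $D$ is affine. For vectors $e,e'$ of equal norm, $\langle e'-e,e\rangle=-\frac12\|e'-e\|^2$. Integrating this identity gives (14).

Thus $-D$ is monotone and continuous on finite-dimensional slices of $Z$. The first variational inequality is strongly monotone. The second is strictly monotone and is posed on a compact set. Each therefore has exactly one solution [18, Chapter III].

Let $z$ denote the relevant solution, and put $e_n=\sigma_{s_n}Uz-z$. Then $s_ne_n\to Dz$, and
$$\|m_n-z\|^2\le\|m_n-\sigma_{s_n}Uz\|^2+2\langle e_n,m_n-z\rangle. \tag{15}$$

(i) We have $\|m_n-z\|\le\|x_n-z\|+\|e_n\|$ and $\|e_n\|=O(\alpha_n)$. By (12), $\{x_n\}$ is bounded. Inequality (15) gives (4) with $\varepsilon_n=0$ and
$$d_n=(1-\beta_n)e_n/\alpha_n\to\lambda Dz .$$
Lemma 6 yields $x_n\to z$.

(ii) Put $\Delta_n(t)=T(t)Ux_n-T(t)Uz$. Its mean over $[0,s_n]$ is $\bar\Delta_n=m_n-\sigma_{s_n}Uz$. With $q_n=\|x_n-z\|^2$, the variance identity gives
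$$\|\bar\Delta_n\|^2\le q_n-\frac{I_n}{s_n},\qquad I_n=\int_0^{s_n}\|\Delta_n(t)-\bar\Delta_n\|^2\,dt .$$
The sequence $\{x_n\}$ is bounded by Theorem 1. From (5), (6) and (15),
$$q_{n+1}\le q_n+\frac{1-\beta_n}{s_n}k_n,\qquad k_n=2\langle s_ne_n,m_n-z\rangle-I_n+K\alpha_ns_n .$$

Suppose that $x_n\to w\ne z$ along a subsequence. By Theorem 1, $w\in Z$, and so $m_n\to w$ along it. Fatou's lemma and (14) give, along this subsequence,
$$\limsup k_n\le2\langle Dz,w-z\rangle+2\langle Dw-Dz,w-z\rangle<0 .$$
By relative compactness, for each $\vartheta>0$ there is $c>0$ such that $k_n\le-c$ for all large $n$ with $q_n\ge\vartheta$. Also $\sum1/s_n=\infty$, since $\alpha_ns_n\to0$. Hence $q_n<\vartheta$ infinitely often. Since $q_{n+1}\le q_n+o(1)$, it follows that $\limsup q_n\le\vartheta$. ∎

**Corollary 2.** *Let $\alpha_n=1/(n+2)$, $\beta_n=1/2$ and $s_n=n+2$. There is a problem in the plane for which (1) converges to a point of $Z$ other than the viscosity point.*

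*Proof.* Take the two-layer example from the proof of Theorem 2. By Theorem 3(i), $x_n\to z_{1/2}$. The viscosity point $z=(0,\eta)$ is the midpoint of the horizontal segment $Z$, and $(B-\gamma f)z=0$. The first coordinate of $Dz$ is $\int_0^\infty\ell(t,0)\,dt>0$. Hence $z_{1/2}\ne z$. ∎

Finally, we remove all restrictions on the semigroup. Let $\mathcal S$ be the set of nonexpansive semigroups on $C_0$, with the topology of uniform convergence on $[0,t]\times C_0$ for every $t$. Keep the SGEP (8) fixed, and write $Z(S)$ for the corresponding set $Z$. It is nonempty by Theorem 1.

**Theorem 4.** *There is no sequence of continuous mappings $\Phi_n:\mathcal S\to\mathbb R^2$ such that, for every $S\in\mathcal S$, the sequence $\{\Phi_n(S)\}$ converges to a point of $Z(S)$.*

*Proof.* Suppose that there is such a sequence. In Lemma 7 take $\Sigma_k=(-16)^{-k-1}$ for $k\ge1$. We choose the angular speeds by induction, starting with $\omega_1=1$ and $\omega_2=1/7$.

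Suppose that $\omega_1,\dots,\omega_{2k}$ have been chosen. Let $S_k=\{T_k(t)\}$ be the semigroup with only the first $k$ layers. By (9), $Z(S_k)$ is a single point with first coordinate $(-1)^{k+1}(1+16^{-k-1})$. So there is $n_k\ge k$ such that
$$(-1)^{k+1}\,[\Phi_{n_k}(S)]_1>1 \tag{16}$$
for $S=S_k$, where $[\,\cdot\,]_1$ denotes the first coordinate. By continuity, there is $\epsilon_k>0$ such that (16) holds for every $S\in\mathcal S$ satisfying
$$\|T(t)x-T_k(t)x\|\le\epsilon_kt\qquad\forall t\ge0,\ x\in C_0. \tag{17}$$
Put $\omega_{2k+1}=\min\{\epsilon_k,\omega_{2k}\}/7$ and $\omega_{2k+2}=\omega_{2k+1}/7$.

Let $S$ be the resulting semigroup with infinitely many layers. By Lemma 7(iii) and (iv), the orbits of a point under $S$ and $S_k$ coincide until they reach $\{b\le\eta_k\}$. After that, one is stationary and the other has speed at most $\epsilon_k$. Hence $S$ satisfies (17), and so (16), for every $k$. Thus $\{\Phi_n(S)\}$ does not converge, a contradiction. ∎

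**Corollary 3.** *For the SGEP (8), and for every choice of $f$, $B$, $\gamma$, $x_0$ and parameters satisfying Assumption 1, there is $S\in\mathcal S$ for which (1) does not converge.*

*Proof.* Each $x_n$ is a continuous function of $S$. By Theorem 1, the limit of $\{x_n\}$ lies in $Z(S)$ whenever it exists. Apply Theorem 4. ∎

## Results and discussion

The set $Z$ extends the common solution set to inconsistent problems. For example, suppose that $C=H_1$, all four bifunctions vanish, and $\mathrm{Fix}(S)$ is an affine subspace. Then $R$ is the metric projection, and $Z$ is the set of minimizers of $\mathrm{dist}(Ax,Q)$ over $\mathrm{Fix}(S)$. In general, (9) shows that $Z$ depends on the flow and not only on its fixed points. Indeed, reversing the signs of all the $\tau_k$ leaves $\mathrm{Fix}(S)$ unchanged, but for $\tau\neq0$ it moves $Z$ from one side of the trapezoid to the other.

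The two thresholds in Corollary 1 have a geometric explanation. For a flat semigroup, the averaging error is orthogonal to $\mathrm{Fix}(S)$, and it acts along $Z$ only at second order. A nonlinear flow can tilt the segment $UZ$ and return it to a parallel position. This produces a first-order drift along $Z$, which the deviation $D$ measures.

Theorem 4 applies to more than the method (1). It covers any scheme built from finitely many orbit values, means, resolvents and other continuous operations per step, including schemes with continuous adaptive parameter rules. On the semigroups with $\mathrm{Fix}(S)\cap\Gamma\ne\emptyset$, by contrast, the theorem of [6] supplies a sequence of continuous mappings that always converges to a point of $Z(S)$.

## Conclusions

We have described the behaviour of the method of Kazmi and Rizvi, with a constant resolvent parameter, when its consistency hypothesis is dropped and $Z$ is nonempty. The growth conditions of Theorem 2 are necessary and sufficient for the classes $\mathcal O_\nu$ and $\mathcal F_\nu$. Theorem 3 identifies the limit when the deviation exists and its further hypotheses hold. Theorem 4 shows that some restriction on the semigroup is unavoidable for every continuous method.

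The positive results do not cover varying resolvent parameters or semigroups whose means converge only weakly. Theorem 4 makes no claim about methods that depend discontinuously on the semigroup.
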